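# The trade-offs among causal estimands under network interference: a complete class of estimation strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network interference, a design that serves one causal estimand well can serve another badly. Karwa and Airoldi (2018) asked for strategies that are simultaneously optimal for a large class of estimands. We resolve this question, in the worst case over $d$-regular networks, for their symmetric exposure model. We give an explicit family of risk functions defined on all causal contrasts. Up to powers of $\log d$, each is attained on every network by one design and linear unbiased estimators, and there is a single network on which no strategy improves on the family. This determines the Pareto frontier of every collection of contrasts. For collections that are invariant under exchanging treatment and control, we remove the logarithms. Also without logarithms, we show that the risks of the direct and total effects trade off along the curve on which their product is $d^4/n^2$. Other pairs of estimands have a frontier with a jump of polynomial size.

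## 1 Introduction

A network experiment is usually run once and then used to answer several questions. The investigator may want the direct effect of treatment, the effect of treating everyone, spillover effects at various doses, and comparisons between policies. The estimator can change with the question, but the design cannot.

Without interference this is an allocation problem. Any assignment probabilities can be given to the arms, and each arm is estimated with precision proportional to its probability. With interference, exposures are assigned only indirectly, and units that share a neighbor compete for that neighbor's treatment. It is then unclear which combinations of precisions can be achieved.

Karwa and Airoldi (2018) found that their independent set design works well for the direct effect, that cluster randomization works well for the total effect, and that neither can replace the other. They left open the problem of simultaneous optimality (their Section 2). We answer it by describing every risk function that one experiment can guarantee.

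**Related work.** We use the exposure framework of Hudgens and Halloran (2008), Manski (2013) and Aronow and Samii (2017). The closest results concern one estimand at a time. The conflict graph design of Kandiros et al. (2024) has risk $O(d/n)$ when built for the direct effect and $O(d^2/n)$ when built for the total effect. Kandiros, Harshaw and Sävje (2026) give minimax lower bounds, which match their upper bounds up to logarithms on random regular graphs. Karwa and Airoldi (2026) develop minimax bounds for a general linear estimand, and show that pairwise conflicts do not capture the difficulty of count exposures.

For several estimands, Baird et al. (2018) optimize saturation designs under partial interference, and Viviano (2020) minimizes the largest variance among finitely many given estimators. Neither characterizes what is attainable over all designs and estimators. Loomba and Eckles (2026) list design for an entire policy curve as an open direction.

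Our designs borrow two ideas. From Kandiros et al. (2024) we take independent requests for exposures, with conflicts settled by priority. From Karwa and Airoldi (2018) and Cai, Zhang and Airoldi (2023) we take the use of surrounding units to set the exposures of selected egos.

### 1.1 Contributions and organization

*The attainable risks.* Section 2 states the results. The main one, Theorem 2.1, reduces the joint choice of a design and estimators to a problem in $O(d\log d)$ variables that involves neither $n$ nor the graph.

*New designs.* Section 3 constructs strategies that attain the frontier. The new ingredients are a small reserve of protected requests, and weights that shift onto the reserve wherever ordinary requests are crowded out.

*A least favorable network.* Section 4 builds one network that is hardest for all collections of estimands at once. Proofs are in the appendix.

## 2 Overview of the main results: attainable and unattainable risks

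Let $G$ be a known simple $d$-regular graph on $n$ units, with $d\ge2$, adjacency matrix $(g_{ij})$ and neighborhoods $N_i$. In the *symmetric exposure model*, the outcome of unit $i$ is a fixed number $Y_i(z,e)\in[-1,1]$, where $z\in\{0,1\}$ is its treatment and $e$ is its number of treated neighbors. We make no structural assumptions.

Call $\tau=(z,e)$ a *condition*, and put $\mu(\tau)=n^{-1}\sum_iY_i(\tau)$. A *contrast* is a vector $a$ with $\sum_\tau a(\tau)=0$, and its estimand is $\theta_a=\sum_\tau a(\tau)\mu(\tau)$. Contrasts include all average causal effects, such as
$$DTE=\mu(1,0)-\mu(0,0),\qquad TTE=\mu(1,d)-\mu(0,0).$$
They also include the marginal effects of Bernoulli and completely randomized policies.

The *risk function* of a design on $G$ is
$$R(a)=\inf_{\hat\theta}\ \sup_Y\ \mathbb E(\hat\theta-\theta_a)^2,$$
where the infimum is over all estimators, biased or not. We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants. We write $\lessapprox$ for an inequality up to a factor $C(\log 2d)^C$ with $C$ absolute. Throughout, $0/0=0$ and $c/0=\infty$ for $c>0$.

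**Bands.** The *side* of $(z,e)$ is $0$ if $e\le d/2$ and $1$ otherwise. A *dissenter* is a neighbor whose treatment differs from the side, so the condition has $\min(e,d-e)$ dissenters. For $s\in\{1,2,4,\dots\}$, the conditions on one side with
$$s\le\min(e,d-e)+1<2s$$
form a *band* $I$ of *scale* $s_I=s$. There are $B\le2\log_2(2d)$ nonempty bands, and $|I|\le2s_I$. Two bands are *opposite* if their sides differ. We write $a_I$ for the restriction of $a$ to $I$.

**Definition.** A *plan* consists of an *allocation* $x\ge0$ on the conditions, with band totals $X_I=\sum_{\tau\in I}x(\tau)$, and a *reserve* $x_{IJ}\ge0$ on $I$ for every ordered pair $(I,J)$ of opposite bands. They must satisfy:

- (P1) $\sum_\tau x(\tau)\le d$;
- (P2) for opposite $I$ and $J$, either $X_J\le s_I$ or $X_I\le s_J$;
- (P3) $\sum_{\tau\in I}x_{IJ}(\tau)\le s_J$.

The *cost* of a contrast under the plan is
$$Q(a)=V_x(a)+\sum_{(I,J)}\min\Big\{1,\frac{X_J}{s_I}\Big\}\,\omega_{IJ}(a),\qquad V_x(a)=\sum_\tau\frac{a(\tau)^2}{x(\tau)},$$
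where
$$\omega_{IJ}(a)=\max\Big\{\Big(\sum_{\tau\in I}a(\tau)h(\tau)\Big)^2:\ \sum_{\tau\in I}x_{IJ}(\tau)h(\tau)^2\le1,\ \ s_I\|h\|_\infty^2\le1\Big\}.$$
Taking $|h|$ constant gives the first inequality below, and Hölder's inequality gives the second:
$$\frac{\|a_I\|_1^2}{\max(s_I,s_J)}\le\omega_{IJ}(a)\le\min\Big\{\frac{\|a_I\|_1^2}{s_I},\ \sum_{\tau\in I}\frac{a(\tau)^2}{x_{IJ}(\tau)}\Big\}.\tag{1}$$

To interpret a plan, think of $x(\tau)/d^2$ as the probability of placing a unit in condition $\tau$. Then $d^2V_x/n$ is the usual variance bound for a multi-arm trial. A unit shares neighbors with about $X_J$ units placed in $J$, and a unit in $I$ can absorb about $s_I$ such encounters. Condition (P2) says that one of any two opposite bands must be able to absorb the other. Even then, $I$ can be crowded out in a fraction $X_J/s_I$ of the network. Only its reserve survives there, and $\omega_{IJ}$ measures the resulting error.

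**The complete class.** Lower bounds refer to the $d$-regular network $G^*$ of Section 4. It exists whenever $nd$ is even and $n\ge C_0d^4$, for an absolute constant $C_0$.

**Theorem 2.1.**

(a) *For every plan and every $d$-regular network, there is one design under which every contrast with $Q(a)<\infty$ has a linear unbiased estimator with variance $\lessapprox d^2Q(a)/n$.*

(b) *For every design on $G^*$, there is one plan such that $d^2Q(a)/n\lessapprox R(a)$ for all contrasts $a$.*

Suppose that target risks $r(a)$ are prescribed for an arbitrary collection of contrasts. Up to logarithms, they can be met together on every $d$-regular network if and only if some plan has $d^2Q(a)/n\le r(a)$ throughout the collection. Neither bias nor nonlinearity enlarges this region.

**Symmetric collections.** Exchanging treatment and control sends $\tau=(z,e)$ to $\bar\tau=(1-z,d-e)$, and $a$ to $\bar a(\tau)=a(\bar\tau)$. Call an allocation *balanced* if $X_I\le s_I$ for every band. For targets that are invariant under the exchange, the reserves and the logarithms disappear.

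**Theorem 2.2.** *For every balanced $x$ and every $d$-regular network, some design has $R(a)\lesssim d^2V_x(a)/n$ for all contrasts. For every design on $G^*$, some balanced $x$ has $R(a)+R(\bar a)\gtrsim d^2V_x(a)/n$ for all contrasts.*

Let $R^*(a)=\max_G\inf_{\rm design}R(a)$ be the worst-case risk when $a$ is the only target. Define the *price* of a collection $\mathcal A$ as
$$\max_G\ \inf_{\rm design}\ \sup_{a\in\mathcal A}R(a)/R^*(a).$$
Simultaneous rate optimality means that the price is bounded.

**Corollary 2.3.** *For $e<d/2$, let $\theta_e=\mu(1,d-e)-\mu(0,e)$. Then $R^*(\theta_e)\asymp d^2/\{n(e+1)\}$, and the price of $\{\theta_e:e\in E\}$ is of order*
$$\max_k\ \#\{e\in E:\ 2^k\le e+1<2^{k+1}\}.$$

Thus one experiment is optimal for a whole geometric sequence of doses. Every additional dose within the same dyadic range must be paid for.

**The direct and total effects.** The conflict observed by Karwa and Airoldi has the following form.

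**Theorem 2.4.** *For every $t\in[1,d]$ and every $d$-regular network, some design has*
$$R(DTE)\lesssim\frac{d^2}{tn},\qquad R(TTE)\lesssim\frac{td^2}{n}.$$
*Every design on $G^*$ has $R(DTE)\gtrsim d/n$ and $R(TTE)\gtrsim d^2/n$. If $R(TTE)$ is below a suitable absolute constant, it also has*
$$R(DTE)\,R(TTE)\gtrsim d^4/n^2.$$

A design that is optimal for either effect therefore loses a factor of order $d$ on the other.

**A frontier with a jump.** Let $e_1$ and $e_2$ be exposures in opposite bands, of scales $s\ge t$ respectively. Write the risk of the direct effect $\mu(1,e_k)-\mu(0,e_k)$ as $d^2/(np_k)$, so that $p_k$ is a precision.

**Corollary 2.5.** *Up to logarithmic factors in each coordinate, the pairs $(p_1,p_2)$ that can be guaranteed on every $d$-regular network are the points of $(0,d]^2$ with*
$$p_1p_2\le\begin{cases}s^2,&p_2\le s,\\ st,&p_2>s.\end{cases}$$

For example, take $t=1$ and $s\asymp\sqrt d$. Both effects can have precision $\sqrt d$. For fixed $\epsilon>0$ and large $d$, improving the second by a factor $d^\epsilon$ worsens the first by a factor $d^{1/2+\epsilon}$, up to logarithms.

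## 3 New designs that attain the frontier

### 3.1 Request designs

A request design has a finite set of *types*. Each type $r$ names a condition and has a rate $\pi_r$, with $\sum_r\pi_r\le1$. Types of rate zero are discarded. Of any two types on opposite sides, exactly one *beats* the other. Types on the same side do not beat each other. The relation need not be transitive.

1. Each unit independently draws a request $U_i$, equal to $r$ with probability $\pi_r$ and to $\emptyset$ otherwise. A unit with $U_i\neq\emptyset$ is an *ego*, and receives the treatment named by its request.
2. A non-ego adjacent to two or more egos is *contested*. Among these egos, the ones beaten by none of the others all lie on one side. The contested unit receives that side as its treatment, or $0$ if all are beaten.
3. A non-ego adjacent to exactly one ego is *private* to it. Each ego assigns its private units so as to come as close as possible to its requested exposure. All remaining units receive $0$.

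Put $w_{ij}=|N_i\cap N_j|+d\,g_{ij}$ for $j\ne i$, and $w_{ii}=0$. This matrix is symmetric, with row sums at most $2d^2$. The *load* on a type $r$ of band $I$ at unit $i$ is
$$L_i(r)=\sum_{j:\,U_j\ne\emptyset}w_{ij}\Big(\frac2d+\frac{1\{U_j\text{ beats }r\}}{s_I}\Big).$$
It does not depend on $U_i$.

**Lemma 3.1.** *If $U_i=r$ and $L_i(r)<1$, then unit $i$ receives exactly the condition it requested.*

### 3.2 Linear unbiased estimators

Our estimators have the form $T/n$, where
$$T=\sum_{i,r}\frac{1\{U_i=r\}}{\pi_r}F_{ir}.$$
Here $F_{ir}$ is the requested potential outcome multiplied by a weight that does not depend on $U_i$ and vanishes when $L_i(r)\ge1$. By Lemma 3.1, $T$ is a linear function of the observed outcomes. Conditioning on the assignment gives weights that depend on the assignment alone, with the same mean and no larger variance.

For a function $F$ of the requests, let $D_{jr}F$ be its value at $U_j=r$ minus its value at $U_j=\emptyset$. Put $\mathcal E(F)=\sum_{j,r}\pi_r\mathbb E(D_{jr}F)^2$, which is the square of a seminorm.

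**Lemma 3.2.** *With $S=\sum_{i,r}F_{ir}$, we have $\mathbb ET=\mathbb ES$ and*
$$\operatorname{Var}T\le2\mathcal E(S)+2\sum_{i,r}\frac{\mathbb EF_{ir}^2+\mathcal E(F_{ir})}{\pi_r}.\tag{2}$$

The simplest case has one type for each condition.

**Proposition 3.3.** *Let $\sum_\tau x(\tau)\le4d$. For each pair of opposite bands, let one beat the other, and suppose that $\sum_{J\text{ beats }I}X_J\le2s_I$ for all $I$. Use the rates $\pi_\tau=x(\tau)/(40d^2)$ and*
$$F_{i\tau}=a(\tau)Y_i(\tau)\frac{(1-L_i(\tau))_+}{\mathbb E(1-L_i(\tau))_+}.$$
*If $V_x(a)<\infty$, then $T/n$ is unbiased for $\theta_a$ and*
$$\operatorname{Var}(T/n)\lesssim\frac{d^2}n\Big\{V_x(a)+\sum_JX_J\Big(\sum_{I:\,J\text{ beats }I}\frac{\|a_I\|_1}{s_I}\Big)^2\Big\}.\tag{3}$$

### 3.3 The reserve design

Now fix a general plan. Order the bands by increasing scale, with side $0$ first in a tie, and write $\prec$ for this order. For a band $I$, let its *list* $J_1\prec\dots\prec J_p$ consist of the opposite bands $J\succ I$ with $X_J\le s_I$. Put $f_k=X_{J_k}/s_I\le1$.

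The types of $I$ are the pairs $(\tau,k)$ with $\tau\in I$ and *rank* $k\in\{1,\dots,p+1\}$. Their rates are $\varepsilon y_k(\tau)/d^2$, where
$$\varepsilon=\frac1{8B^3},\qquad y_k=\min(x,x_{IJ_k})\quad(k\le p),\qquad y_{p+1}=x.$$
A type of rank $k$ is beaten by all types of $J_1,\dots,J_{k-1}$, and beats all types of every other opposite band $J\succ I$. This specifies the design, which does not depend on $a$.

To define the estimator, fix $i$ and $I$ and suppress them in the notation. Let $L_0$ be the load on the types of rank one, and let
$$L_k=\frac1{s_I}\sum_jw_{ij}1\{U_j\text{ is a type of }J_k\},\qquad1\le k\le p.$$
The load on rank $k$ is $L_0+\dots+L_{k-1}$. Put $\phi_k=(1-BL_k)_+$ and
$$\Psi_k=\frac{\phi_0\cdots\phi_{k-1}(1-\phi_k)}{\mathbb E\phi_0}\quad(1\le k\le p),\qquad\Psi_{p+1}=\frac{\phi_0\cdots\phi_p}{\mathbb E\phi_0},\qquad\gamma_k=\frac{\mathbb E\Psi_k}{\mathbb E\Psi_{p+1}}.$$
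As requests from $J_k$ accumulate near $i$, weight moves to rank $k$, which beats them.

The number $\omega_{IJ_k}(a)^{1/2}$ is the support function of an intersection of two convex neighborhoods of zero. By convex duality, it equals the infimal convolution of their support functions, and the infimum is attained. Hence we can write $a_I=a_k'+a_k''$ with
$$\sum_{\tau\in I}\frac{a_k'(\tau)^2}{x_{IJ_k}(\tau)}+\frac{\|a_k''\|_1^2}{s_I}\le\omega_{IJ_k}(a).\tag{4}$$
Projecting $a_k'(\tau)$ onto the interval between $0$ and $a(\tau)$ preserves (4). So we may assume that $|a_k'|,|a_k''|\le|a|$ coordinatewise. Finally, set
$$F_{i,(\tau,k)}=Y_i(\tau)a_k'(\tau)\Psi_k\quad(k\le p),\qquad F_{i,(\tau,p+1)}=Y_i(\tau)\Big\{a(\tau)+\sum_{k\le p}\gamma_ka_k''(\tau)\Big\}\Psi_{p+1}.\tag{5}$$
In a crowded region, the part $a_k'$ is estimated from the reserve, and the part $a_k''$ is extrapolated from the rest of the network.

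## 4 A least favorable network

### 4.1 A Bayes bound

We use a version of the method of Assouad (1983). Related design-based bounds appear in Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026).

An *atom* $\alpha$ is a set of pairs $(i,\tau)$ with a common $\tau$. Its weight is $v_\alpha=|a(\tau)|\,|\alpha|/n$. It is *seen* if at least one of its units receives $\tau$.

**Lemma 4.1.** *Take disjoint atoms, divided into families, and numbers $h_\alpha\in[0,1]$. Every design satisfies*
$$R(a)\ge\frac18\sum_{\rm families}\mathbb E\Big[\Big(\sum_{\alpha\text{ unseen}}v_\alpha h_\alpha\Big)^2\,1\Big\{\sum_{\alpha\text{ seen}}h_\alpha^2\le1\Big\}\Big],$$
*where the inner sums run over the family.*

Consider a family of $M$ atoms of equal weight $v$, and let $0\le u\le3M/4$. With $h_\alpha=(u+1)^{-1/2}$, this family contributes at least
$$\frac{v^2M^2}{128(u+1)}\,\mathbb P(\text{at most }u\text{ of its atoms are seen}).\tag{6}$$

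### 4.2 The three parts of the network

The second and third parts are omitted when $d$ is below a large absolute constant $d_0$. Their properties hold in any $d$-regular supergraph, because the proofs use only upper bounds on numbers of dissenters.

**Cliques and bicliques.** Take $K$ cliques on $d+1$ units and $K/2$ complete bipartite graphs with $d$ units in each class. Here $K\asymp n/d$ is the largest even number for which at most $n/8$ units are used. This part enforces (P1).

**Proposition 4.2.** *For every design on $G^*$ there is $x^0>0$ with $\sum_\tau x^0(\tau)=d$ such that $R(a)\gtrsim d^2V_{x^0}(a)/n$ for all contrasts.*

**Superposed planes.** Let $q\asymp d$ be the largest prime with $40(q+1)\le d$, and put $M_0=q^2+q+1$.

**Lemma 4.3.** *There is a graph of maximum degree at most $d$ on $41M_0$ units, of which $M_0$ are called probes, with two properties. Any two probes have a common neighbor. If $32s+1\le q/8$, then under every assignment one of the two bands of scale $s$ contains at most $32s$ probes.*

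We take as many disjoint copies as fit on $n/8$ units. Their number is $K'\asymp n/d^2$.

**Overlapping groups.** The last part enforces (P2) and (P3). Put $\ell=\lceil100\log d\rceil$. Let $m$, $d'$ and $D$ be the largest powers of two not exceeding $n/8$, $d/4$ and $d/(16\ell^3)$, respectively. Put $\Gamma=m/(d'D)$. Call a scale or band *small* if $s\le D$, and *large* otherwise.

**Lemma 4.4.** *There is a graph of maximum degree at most $d$ on at most $3m$ units, of which $m$ are called probes. For each small scale $s$, the probes have $\ell$ partitions into $\Gamma s$ groups of size $M_s=d'D/s$, with the following properties.*

(a) *Let $I,J$ be opposite small bands. Under every assignment, a group of scale $s_I$ that contains a probe in $J$ contains at most $s_J/s_I$ probes in $I$.*

(b) *Every set of $u$ probes, $1\le u\le8\Gamma s$, meets more than $u/16$ groups in more than half of the partitions of scale $s$.*

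Property (a) says that one probe can crowd an opposite band out of its group. Property (b) prevents a design from confining this damage to a few groups.

**Completion.** Take the disjoint union of the parts, adding an isolated unit if needed to make its order even. Add edges between units of degree below $d$ for as long as possible. The units that remain deficient form a clique, so at most $d^2$ half-edges are missing, and their number is even.

Put any $d$-regular graph on the remaining units, of which there are at least $n/4\ge2d^2$. A maximal matching in it has at least $d^2/2$ edges. For each pair of missing half-edges, delete a different matching edge and join its two ends to those half-edges. The resulting simple $d$-regular graph is $G^*$.

## 5 Discussion

Under symmetric exposure, three things limit what one experiment can learn. There is a total budget, opposite bands exclude each other, and a band that gives way pays for the regions in which it is crowded out. Theorem 2.1 shows that, at the level of powers of $d$, there is no other obstruction.

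The results describe guarantees over all $d$-regular networks, and a particular network may permit more. We have not optimized constants, and we do not know the exact logarithmic factors in Theorem 2.1. We also assume that the graph is known and that the exposure model is correct. Finding the frontier for strongly unequal degrees, or under a misspecified exposure model, remains open.

## A Proofs

### A.1 Proof of Lemma 3.1

An adjacent ego would contribute at least $2$ to the load, so every neighbor of $i$ is contested or private to $i$. The first term of the load shows that fewer than $d/2$ are contested.

A contested neighbor can dissent only if it is adjacent to an ego that beats $r$. By the second term, at most $s_I-1$ do so. The required number of dissenters lies between $s_I-1$ and $d/2$. More than $d/2$ neighbors are private, so the ego can reach that number exactly. ∎

### A.2 Proof of Lemma 3.2

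Let $\mathbb E_j$ integrate over $U_j$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) is the first inequality in
$$\operatorname{Var}F\le\sum_j\mathbb E(F-\mathbb E_jF)^2\le\mathcal E(F).\tag{7}$$
The second holds because a variance is at most the mean squared distance from the value at $U_j=\emptyset$.

Write $T-S=\sum_iH_i$, where $H_i=\sum_r(1\{U_i=r\}/\pi_r-1)F_{ir}$. Then $\mathbb E_iH_i=0$, so $\mathbb ET=\mathbb ES$. Also $\mathbb EH_i^2\le\sum_r\mathbb EF_{ir}^2/\pi_r$. For $j\ne i$, the identities $\mathbb E_iH_i=\mathbb E_jH_j=0$ give
$$\mathbb EH_iH_j=\mathbb E(H_i-\mathbb E_jH_i)(H_j-\mathbb E_iH_j).$$
Therefore
$$\sum_{i\ne j}\mathbb EH_iH_j\le\sum_{i\ne j}\mathbb E(H_i-\mathbb E_jH_i)^2\le\sum_{i,r}\frac1{\pi_r}\sum_j\mathbb E(F_{ir}-\mathbb E_jF_{ir})^2.$$
Now use (7) and $\operatorname{Var}T\le2\operatorname{Var}S+2\mathbb E(T-S)^2$. ∎

### A.3 Proof of Proposition 3.3

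Every load has mean at most $2(8+2)/40=1/2$. Thus $\phi=(1-L_i(\tau))_+$ has mean at least $1/2$, and Lemma 3.2 gives unbiasedness.

Since $(D_{jr}\phi)^2\le D_{jr}L_i(\tau)$, we have $\mathcal E(\phi)\le\mathbb EL_i(\tau)\le1/2$. The sum in (2) is therefore $\lesssim nd^2V_x(a)$. For $r$ in band $J$, the row sums of $(w_{ij})$ give
$$|D_{jr}S|\le4d^2\Big(\frac{2\|a\|_1}d+\sum_{I:\,J\text{ beats }I}\frac{\|a_I\|_1}{s_I}\Big).$$
Square, multiply by $\pi_r$, and sum over $j$ and $r$. Using $\sum_JX_J\le4d$ and $\|a\|_1^2\le4dV_x(a)$ gives (3). ∎

### A.4 Proof of Theorem 2.1(a)

*Step 1: rates.* The types of a band $J$ have total rate at most $\varepsilon BX_J/d^2$. All types together have rate at most $\varepsilon B/d$.

Say that a type *threatens* $I$ if it beats some type of $I$. For every $J$ opposite to $I$, we claim that
$$\sum_{r\text{ of }J\text{ threatening }I}\pi_r\le\frac{\varepsilon B\min(X_J,s_I)}{d^2}.\tag{8}$$
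There are three cases.

- If $J\succ I$, it threatens $I$ only when it is on the list of $I$, and then $X_J\le s_I$.
- If $J\prec I$ and $I$ is not on the list of $J$, then $X_I>s_J$, so $X_J\le s_I$ by (P2).
- If $I$ is the $k$th band on the list of $J$, only ranks $1,\dots,k$ threaten it. By (P3) and the ordering, each has total $y$-mass at most $\min(X_J,s_I)$.

It follows that
$$\mathbb E(L_0+\dots+L_p)\le4\varepsilon B+2\varepsilon B(B-1)\le\frac1{2B},\qquad\mathbb E(1-\phi_k)\le2\varepsilon B^2f_k\le f_k\quad(k\ge1).$$
Hence $\mathbb E\phi_0\ge\mathbb E(\phi_0\cdots\phi_p)\ge1/2$. Consequently $\Psi_{p+1}\le2$, and for $k\le p$ we have $\Psi_k\le2(1-\phi_k)$ and $\gamma_k\le4f_k$.

*Step 2: unbiasedness.* If $\Psi_k>0$, then each of $L_0,\dots,L_{k-1}$ is below $1/B$. Since $k\le B$, the load on rank $k$ is below one, so (5) defines an observable estimator. A type of rate zero has coefficient zero, by (4) and $V_x(a)<\infty$.

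The weights telescope to $\sum_k\Psi_k=\phi_0/\mathbb E\phi_0$. Thus
$$\sum_{k=1}^{p+1}F_{i,(\tau,k)}=Y_i(\tau)\Big\{a(\tau)\frac{\phi_0}{\mathbb E\phi_0}-\sum_{k\le p}a_k''(\tau)(\Psi_k-\gamma_k\Psi_{p+1})\Big\},\tag{9}$$
which has mean $a(\tau)Y_i(\tau)$.

*Step 3: the effect of one request.* Put
$$\kappa(r)=\frac2d+\frac{1\{r\text{ threatens }I\}}{s_I}\le\frac3{s_I}.$$
Changing $U_j$ from $\emptyset$ to $r$ increases $L_0+\dots+L_p$ by at most $w_{ij}\kappa(r)$. A product of factors in $[0,1]$ changes by at most the sum of the changes in its factors. Therefore
$$|D_{jr}\Psi_{p+1}|\le2\min\{1,Bw_{ij}\kappa(r)\},\qquad\|D_{jr}\Psi_k\|_{L^2}\le2\min\{1,Bw_{ij}\kappa(r)\}\,\zeta_k(r),\tag{10}$$
where $\zeta_k(r)=1$ for types of $J_k$ and $\zeta_k(r)=\sqrt{f_k}$ otherwise. In the latter case the factor $1-\phi_k$ is unchanged, and its value at $U_j=\emptyset$ has second moment at most $f_k$.

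Step 1 gives $\sum_r\pi_r\kappa(r)\lesssim d^{-2}$. The part of this sum over types of $J_k$ is $\lesssim f_kd^{-2}$. Hence
$$\sum_r\pi_r\kappa(r)\zeta_k(r)^2\lesssim\frac{f_k}{d^2},\qquad\sum_r\pi_r\kappa(r)^2\zeta_k(r)^2\lesssim\frac{f_k}{d^2s_I}.\tag{11}$$

*Step 4: the sum in (2).* By (10), (11) and $\min(1,u)^2\le u$,
$$\mathbb E\Psi_{p+1}^2+\mathcal E(\Psi_{p+1})\lessapprox1,\qquad\mathbb E\Psi_k^2+\mathcal E(\Psi_k)\lessapprox f_k\quad(k\le p).$$
Since $1/y_k\le1/x+1/x_{IJ_k}$, the contribution of band $I$ to the sum in (2) is
$$\lessapprox nd^2\Big\{V_x(a)+\sum_{k\le p}f_k\sum_{\tau\in I}\frac{a_k'(\tau)^2}{x_{IJ_k}(\tau)}\Big\}\le nd^2Q(a),$$
where the last step uses (4).

*Step 5: the term $\mathcal E(S)$.* Sum (9) over $i$ and over $\tau\in I$. This splits $S$ into at most $B^2$ pieces: for each band, a piece $S_{I0}$ containing $\phi_0/\mathbb E\phi_0$, and pieces $S_{Ik}$ containing $a_k''$. Since $\mathcal E^{1/2}$ is a seminorm, it suffices to bound each piece.

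The only threats counted in $L_0$ come from opposite bands $J\prec I$. The row sums of $(w_{ij})$ and (8) give
$$\mathcal E(S_{I0})\lessapprox nd^2\|a_I\|_1^2\Big\{\frac1d+\sum_{\text{opposite }J\prec I}\frac{\min(X_J,s_I)}{s_I^2}\Big\}\le nd^2Q(a).$$
The last step uses $\|a\|_1^2\le dV_x(a)$, and the lower bound in (1) with $s_J\le s_I$.

For the other pieces, Minkowski's inequality, (10) and $\gamma_k\le4\zeta_k(r)$ give
$$\|D_{jr}S_{Ik}\|_{L^2}\lessapprox\|a_k''\|_1\,d^2\kappa(r)\zeta_k(r).$$
By (11) and (4),
$$\mathcal E(S_{Ik})\lessapprox nd^2f_k\|a_k''\|_1^2/s_I\le nd^2Q(a).$$
Lemma 3.2 now gives $\operatorname{Var}(T/n)\lessapprox d^2Q(a)/n$. ∎

### A.5 Proof of Lemma 4.1

Give each family an independent uniform sign $\xi$. Given the signs, draw independent variables $W_\alpha\in\{-1,1\}$ with means $\xi h_\alpha/2$. Set all outcomes in $\alpha$ equal to $\operatorname{sign}(a(\tau))W_\alpha$, and all other outcomes to zero. Then $\theta_a=\sum_\alpha v_\alpha W_\alpha$.

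Condition on the assignment and reveal the seen $W_\alpha$. The families remain independent. Each contributes at least
$$\Big(\frac12\sum_{\alpha\text{ unseen}}v_\alpha h_\alpha\Big)^2\operatorname{Var}(\xi\mid\text{data})$$
to the posterior variance of $\theta_a$.

Let $\delta$ be the total variation distance between the laws of the family's data under its two signs. Then
$$\mathbb E\operatorname{Var}(\xi\mid\text{data})\ge1-\mathbb E|\mathbb E(\xi\mid\text{data})|=1-\delta.$$
The squared Hellinger affinity of these laws is $\prod_{\rm seen}(1-h_\alpha^2/4)$, so $\delta^2\le\sum_{\rm seen}h_\alpha^2/4$. On the event in the lemma, $\delta\le1/2$. Averaging over the assignment bounds the Bayes risk, and hence $R(a)$. ∎

### A.6 Proof of Proposition 4.2

Call a clique a *crowd* of the first kind, and one class of a biclique a crowd of the second kind. There are $K$ of each. The conditions present in a crowd of the first kind lie in a set $\{(0,e),(1,e-1)\}$. For the second kind they lie in a set $\{(0,e),(1,e)\}$.

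Let $\nu_k(\tau)$ be the expected number of crowds of kind $k$ in which $\tau$ occurs, and put $\nu=\nu_1+\nu_2+1$. Then $\sum_\tau\nu(\tau)\le4K+2(d+1)\lesssim K$. For any two distinct conditions, there is a kind of crowd in which they never occur together. Hence at most one condition $\tau_0$ has both $\nu_1,\nu_2>K/2$.

For every other $\tau$, choose a kind with $\nu_k(\tau)\le K/2$. Its crowds, paired with $\tau$, form a family of $K$ atoms. By Markov's inequality, at most $3\nu_k(\tau)/2$ of them are seen with probability at least $1/3$. Thus (6) gives
$$R(a)\gtrsim\sum_{\tau\ne\tau_0}\frac{a(\tau)^2}{\nu(\tau)}.$$
If $\tau_0$ exists, then $\nu(\tau_0)>K$. Since $a$ is a contrast, Cauchy–Schwarz gives $a(\tau_0)^2\lesssim K\sum_{\tau\ne\tau_0}a(\tau)^2/\nu(\tau)$. So the missing term can be included. Take $x^0=d\nu/\sum_\tau\nu(\tau)$. ∎

### A.7 Proof of Lemma 4.3

Take $40$ disjoint projective planes of order $q$. In each, independently, match the probes to the lines by a uniform bijection, and join each probe to the points of its line. Degrees are at most $d$, and any two probes have a common neighbor.

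We claim that, with positive probability, any two disjoint sets $A,A'$ of $r\le q/8$ probes have at least $r^2/8$ points adjacent to both sets.

Fix $A,A'$ and one plane. Reveal the lines of $A$, and then those of $A'$ one at a time. Before each step, let $W$ be the set of points on exactly one line of $A$ and on no revealed line of $A'$. Each line of $A$ has at most $2r$ points outside $W$. Hence $3r(q+1)/4\le|W|\le r(q+1)$. Call an unused line $\lambda$ *poor* if $|\lambda\cap W|<r/4$. We bound the number of poor lines in two ways.

- A poor line meets more than $3r/4$ lines of $A$ outside $W$. There are at most $2r^2q$ such meetings in total, so at most $3rq$ lines are poor.
- Over all lines, $|\lambda\cap W|$ has mean $|W|(q+1)/M_0\ge3r/4$. Since $\sum_\lambda|\lambda\cap W|^2=|W|^2+q|W|$, the squared deviations from the mean sum to at most $q|W|$. So at most $8q^2/r$ lines are poor.

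The smaller bound is at most $5q^{3/2}$, and at least $q^2$ lines are unused. Each step is therefore poor with conditional probability at most $5/\sqrt q$.

If at most $r/2$ steps are poor, the others supply $r^2/8$ distinct points adjacent to both sets. The failure probability in one plane is thus at most $2^r(5/\sqrt q)^{r/2}\le q^{-r/8}$, for $q\ge20^4$. Failure in all $40$ planes has probability at most $q^{-5r}$. There are at most $(4q^4)^r$ pairs $A,A'$, and $\sum_{r\ge1}(4/q)^r<1$. This proves the claim.

Finally, suppose that both bands of scale $s$ contain $r=32s+1$ probes. Every point adjacent to both sets is a dissenter for one of these $2r$ probes, each of which has fewer than $2s$ dissenters. Hence $r^2/8\le4rs$, a contradiction. ∎

### A.8 Proof of Lemma 4.4

*The partitions.* For each small $s$, choose $\ell$ independent uniform partitions into groups of size $M_s$. Property (b) is automatic for $u<16$.

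Fix a set of $u$ probes with $16\le u\le8\Gamma s$. Put $\rho=u/(16\Gamma s)\le1/2$ and $v=\lfloor u/16\rfloor$. The probability that the set meets at most $v$ groups of one partition is at most
$$\binom{\Gamma s}{v}\Big(\frac v{\Gamma s}\Big)^u\le e^{u/16}\rho^{15u/16}\le\rho^{u/2}.$$
This happens in at least half of the partitions with probability at most $2^\ell\rho^{u\ell/4}\le\rho^{u\ell/8}$. There are at most $(em/u)^u\le(M_s/\rho)^u$ such sets. Since $M_s\le d^2$, the total failure probability is at most $\sum_{u\ge1}(2d^22^{-\ell/8})^u<1$.

*The edges.* Put $q_s=D/s$. For each group of scale $s$, create $\ell q_s^2$ *clusters*, each consisting of $4s$ new units. Independently with probability $1/q_s$, join each probe of the group to all units of each of these clusters. We require that:

- each probe is joined to at most $2\ell q_s$ clusters;
- each cluster is joined to at most $2d'$ probes;
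- for every probe $j$ and every set $A$ of $u$ other probes of the group, with $1\le u\le q_s$, at least $u$ clusters are joined both to $j$ and to a member of $A$.

The count in the last requirement is binomial with mean at least $\ell u/2$. By Chernoff's bounds, the total failure probability is at most
$$M_se^{-\ell q_s/3}+\ell q_s^2e^{-d'/3}+\sum_{u\ge1}M_s^{u+1}e^{-\ell u/16}<1.$$
Fix a successful choice for each group.

There are at most $\ell$ small scales. So each probe has degree at most $8\ell^3D\le d$, and each new unit has degree at most $2d'\le d$. The number of new units is at most $4\ell^3mD/d'\le2m$.

To prove (a), put $u=\max(1,s_J/s_I)\le q_{s_I}$. Suppose that a group of scale $s_I$ contains a probe $j$ in $J$ and $u$ probes in $I$. At least $u$ clusters are joined to $j$ and to one of those probes. A probe in $I$ has fewer than $2s_I$ dissenters, so more than $2s_I$ units of each such cluster have the side of $I$ as their treatment. Then $j$ has more than $2s_Iu\ge2s_J$ dissenters, which is impossible. The group therefore has at most $u-1\le s_J/s_I$ probes in $I$. ∎

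### A.9 Proof of Theorem 2.1(b)

If $d<d_0$, take $x=x^0/d$ and zero reserves. The result then follows from (1) and Proposition 4.2. Assume from now on that $d\ge d_0$. All probes below are those of Lemma 4.4.

*Step 1: the allocation.* Let $A(\tau)$ and $A_I$ be the random numbers of probes in condition $\tau$ and in band $I$. Let $A_I^*$ be the least integer with $\mathbb P(A_I\le A_I^*)\ge1/4$. Then $\mathbb P(A_I\ge A_I^*)>3/4$. For $\tau\in I$, put
$$\nu(\tau)=\mathbb E[A(\tau)\mid A_I\le A_I^*].$$
Then $\sum_{\tau\in I}\nu(\tau)\le A_I^*$, and $\mathbb P\{A(\tau)\le2\nu(\tau)\}\ge1/8$.

For each $\tau$ with $\nu(\tau)\le m/4$, apply (6) to the family of the $m$ single probes paired with $\tau$. The remaining conditions have $1/(\nu(\tau)+1)\lesssim1/n$, and Proposition 4.2 gives $R(a)\gtrsim\|a\|_2^2/n$. Together these show that
$$R(a)\gtrsim\sum_\tau\frac{a(\tau)^2}{\nu(\tau)+1}.$$
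Define
$$x(\tau)=\frac D{2d}\min\Big\{x^0(\tau),\ \frac{\nu(\tau)+1}{2\ell\Gamma}\Big\}.$$
Since $d/D\lessapprox1$ and $\Gamma\lessapprox n/d^2$, we have
$$d^2V_x(a)/n\lessapprox R(a).\tag{12}$$
Also $\sum_\tau x(\tau)\le D/2$, which gives (P1). Since $\Gamma\ge d^2$, every small band satisfies
$$X_I\le\frac{A_I^*}{4\ell\Gamma}+\frac1{2d}.\tag{13}$$

*Step 2: condition (P2).* If either band is large, (P2) follows from $\sum_\tau x(\tau)\le D/2$. Let $I,J$ be opposite small bands with $s_I\le s_J$. Consider an assignment with $A_J\ge8\Gamma s_I$.

By Lemma 4.4(b), any two sets of $8\Gamma s_I$ probes each meet more than half of the groups of some common partition of scale $s_I$. They therefore meet a common group. Hence fewer than $8\Gamma s_I$ probes in $I$ share no such group with a probe in $J$. By Lemma 4.4(a), at most $\ell\Gamma s_I\cdot s_J/s_I$ probes in $I$ do share one. Thus $A_I\le2\ell\Gamma s_J$.

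Some assignment has both $A_I\ge A_I^*$ and $A_J\ge A_J^*$. Therefore either $A_J^*<8\Gamma s_I$ or $A_I^*\le2\ell\Gamma s_J$. By (13), either $X_J\le s_I$ or $X_I\le s_J$.

*Step 3: the reserves.* We choose $x_{IJ}$, independently of $a$, so that (P3) holds and
$$\frac{d^2}n\min\Big\{1,\frac{X_J}{s_I}\Big\}\omega_{IJ}(a)\lessapprox R(a).\tag{14}$$
If $J$ is large, let $x_{IJ}$ be the restriction of $x$ to $I$. If $J$ is small and $I$ is large, let $x_{IJ}=0$. In both cases (1) and $\sum_\tau x(\tau)\le D/2$ give $\omega_{IJ}(a)\le V_x(a)$, and (12) applies.

Now let both bands be small, with scales in either order. Put $f=\min\{1,A_J^*/(8\Gamma s_I)\}$. By (13), $\min(1,X_J/s_I)\le f+1/d$. Since $\omega_{IJ}(a)/d\le V_x(a)$, it suffices to prove (14) with $f$ in place of the minimum. If $f=0$, take $x_{IJ}=0$.

Suppose that $f>0$. Call a group of scale $s_I$ *hit* if it contains a probe in $J$. With probability at least $3/4$ there are at least $8\Gamma s_If$ such probes. By Lemma 4.4(b) and averaging, in some fixed partition the expected number $H$ of hit groups satisfies $H\ge\Gamma s_If/6$.

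Let $A_b(\tau)$ count the probes in condition $\tau$ in group $b$ of that partition. Define
$$x_{IJ}(\tau)=\frac{s_I}H\sum_b\mathbb E\big[A_b(\tau)1\{b\text{ is hit}\}\big],\qquad\tau\in I.$$
Lemma 4.4(a) gives (P3).

Let $h$ attain $\omega_{IJ}(a)$. Apply Lemma 4.1 with one family for each group $b$. Its atoms are the single pairs $(i,\tau)$ with $i\in b$ and $\tau\in I$, and they receive the numbers $\tilde h(\tau)=\sqrt{s_I/2}\,|h(\tau)|\le1$. Then
$$\sum_b\mathbb E\Big[1\{b\text{ is hit}\}\sum_{\tau\in I}A_b(\tau)\tilde h(\tau)^2\Big]\le\frac H2.$$
By Markov's inequality, the expected number of hit groups with $\sum_{\tau\in I}A_b(\tau)\tilde h(\tau)^2\le1$ is at least $H/2$. In each hit group, at most $s_J/s_I\le M_{s_I}/2$ probes are in $I$. Hence
$$R(a)\ge\frac H{16}\Big(\frac{M_{s_I}}{2n}\Big)^2\frac{s_I}2\,\omega_{IJ}(a)\gtrsim\frac{m\,d'D}{n^2}\,f\,\omega_{IJ}(a).$$
This proves (14). Summing (12) and the at most $B^2$ inequalities (14) completes the proof. ∎

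### A.10 Proof of Theorem 2.2 and Corollary 2.3

*Upper bound.* Let $x$ be balanced, and let $J$ beat an opposite band $I$ when $J\prec I$. Summing geometric series verifies the hypotheses of Proposition 3.3.

Put $V_I=\sum_{\tau\in I}a(\tau)^2/x(\tau)$, so that $\|a_I\|_1^2\le s_IV_I$. The second term in the braces of (3) is at most
$$\sum_J\Big(\sum_{I:\,s_I\ge s_J}\sqrt{s_J/s_I}\,\sqrt{V_I}\Big)^2\lesssim\sum_IV_I=V_x(a),$$
because the kernel has bounded row and column sums.

*Lower bound.* Consider the bands with $32s+1\le q/8$. If $d<d_0$, take this collection to be empty. For $\tau$ in one of these bands, let $A_b(\tau)$ count the probes in condition $\tau$ in copy $b$ of the graph of Lemma 4.3. Put
$$u(\tau)=\frac1{K'}\sum_b\mathbb E\min\{A_b(\tau),A_b(\bar\tau)\}.$$
Then $u(\tau)=u(\bar\tau)$, and $\sum_{\tau\in I}u(\tau)\le32s_I$ by that lemma. Markov's inequality gives
$$\sum_b\Big[\mathbb P\{A_b(\tau)\le2u(\tau)\}+\mathbb P\{A_b(\bar\tau)\le2u(\tau)\}\Big]\ge\frac{K'}2.$$
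Apply (6) to both $a$ and $\bar a$, with one family of single probes for each pair $(b,\tau)$. Since $K'M_0^2/n^2\asymp d^2/n$,
$$R(a)+R(\bar a)\gtrsim\frac{d^2}n\sum_\tau\frac{a(\tau)^2}{u(\tau)+1},$$
where the sum runs over these bands.

Take $x=c\min(x^0,u+1)$ on these bands, and $x=cx^0$ on the others, all of which have scale $\gtrsim d$. For a small absolute $c>0$, this allocation is balanced. The last display and Proposition 4.2 give the lower bound.

*The corollary.* The contrast defining $\theta_e$ has $\bar a=-a$, and
$$V_x(a)=\frac1{x(0,e)}+\frac1{x(1,d-e)}.$$
Suppose that $k$ members of $E$ have scale $s$. A balanced allocation gives one of them $x(0,e)\le s/k$, while equal division gives all of them $V_x(a)=2k/s$. Applying the theorem first to a single $e$ and then to $E$ proves both statements. ∎

### A.11 Proof of Theorem 2.4

For the upper bound, take $x(0,0)=x(1,0)=t$, $x(1,d)=1/t$, and $x=0$ elsewhere. Let side $1$ beat side $0$, and apply Proposition 3.3.

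Proposition 4.2 shows that both risks are $\gtrsim d/n$ on $G^*$. This also settles the case $d<d_0$. For $d\ge d_0$, let $H$ be the expected number of copies of the graph of Lemma 4.3 in which some probe has condition $(1,d)$.

In such a copy no probe has exposure zero, because any two probes share a neighbor. Apply (6) with $u=0$, using one family of single probes paired with $(0,0)$ for each copy. This gives
$$\min\{R(DTE),R(TTE)\}\gtrsim Hd^4/n^2.\tag{15}$$

Next use one family of $K'$ atoms, each consisting of all probes of one copy paired with $(1,d)$. If $H\le K'/4$, then (6) with $u=2H$ gives $R(TTE)\ge c/(H+1)$ for an absolute $c>0$. If $H>K'/4$, the same bound follows from (15) and $K'\asymp n/d^2$, after decreasing $c$.

Since $H\le K'$, we obtain $R(TTE)\gtrsim d^2/n$. If $R(TTE)\le c/2$, then $H\ge1$, and multiplying by (15) gives the product bound. ∎

### A.12 Proof of Corollary 2.5

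Given $(p_1,p_2)$ in the stated set, put $x(0,e_k)=x(1,e_k)=p_k/4$ and $x=0$ elsewhere. Condition (P2) holds because $p_2\le s$ or $p_1\le t$. For each of the two bands, divide the full reserve against the other equally between its two conditions of interest. By (1), the two costs are at most constant multiples of
$$\frac1{p_1}+\frac{\min(1,p_2/s)}s\qquad\text{and}\qquad\frac1{p_2}+\frac{\min(1,p_1/t)}s.$$
These are $\lesssim1/p_1$ and $\lesssim1/p_2$, respectively. Theorem 2.1(a) gives attainability.

Conversely, consider a design on $G^*$. Let $X_1,X_2\le d$ be the totals of the two bands in the plan of Theorem 2.1(b). The term $V_x$ gives $p_k\lessapprox X_k$.

If $X_2\le s$, the lower bound in (1) gives $p_1\lessapprox s^2/X_2$. Otherwise $X_1\le t$ by (P2), and (1) gives $p_2\lessapprox st/X_1$. Thus, up to logarithmic factors, $(p_1,p_2)$ lies below
$$\big(\min\{d,s^2/X_2\},\ X_2\big)\qquad\text{or}\qquad\big(X_1,\ \min\{d,st/X_1\}\big),$$
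respectively. In each case that point belongs to the stated set. ∎
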